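\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.25in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Friend-Based Ranking in Dominant Strategies\\ for Large Communities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study deterministic strategy-proof mechanisms for ranking $n$ individuals who compare their friends. Suppose that at least $C\ln^2 n$ individuals file no report, for an absolute constant $C$, and that no respondent is the only third party reporting on more than $n/4$ comparisons involving another respondent. Then the true ranking can always be recovered if and only if every pair has a responding common friend and one type of triangle is absent. When everyone reports, on large connected networks of degree at most $n^{1/9}$, all friends can be ordered correctly if and only if every link lies in a triangle.
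\end{abstract}

%=============================================================
\section{Introduction}

An agency that wants to rank the households of a village by need, or a firm that wants to rank its employees by ability, can ask each person to order the people she knows. \citet{BO22} model this problem with a social network. Each individual observes how she and her friends compare, and cares only about her own rank. The planner must announce a complete ranking and has no other instrument. They show that an ex post incentive-compatible mechanism can always recover the true ranking exactly when any two individuals have a common friend.

Ex post incentive compatibility makes honesty optimal only when all other reports are accurate. As soon as one person errs, another may gain by lying. A planner would prefer honesty to be a dominant strategy. Bloch and Olckers prove that this is impossible in a triangle, and they set dominant strategies aside as too demanding. The only deterministic strategy-proof mechanism we know of that always recovers the true ranking is that of \citet{CFK23}. It needs three people who each rank the entire community, so it does not apply when information is local.

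The difficulty is easy to describe. The planner can compute each individual's rank from the reports of the others. But the ranks must be distinct at every profile of reports, however contradictory, and no individual may influence her own rank through the way collisions are resolved.

We show that, in two broad classes of large communities, this can be done under conditions close to those needed for ex post implementation.

We first consider recovery of the true ranking. We allow some individuals to be \emph{silent}: they must be ranked but file no report, or the planner disregards it. We assume that at least $C\ln^2 n$ individuals are silent, and that no respondent is the only third party reporting on more than $n/4$ comparisons involving another respondent. Theorem~\ref{th:complete} then characterizes the networks on which a strategy-proof mechanism recovers the true ranking. Every pair needs one responding common friend, and a particular triangle containing a silent individual must be absent. A comparison can therefore be used even if only one person observes it. An example shows that the second assumption cannot be dropped.

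The theorem has three consequences for large communities in which everyone responds. In Erd\H{o}s--R\'enyi networks of any density, with probability tending to one, the true ranking can be recovered in dominant strategies whenever it can be recovered ex post. Any network of degree at most $n/10$ that permits ex post recovery permits dominant-strategy recovery once a vanishing fraction of links is added. And a planner who designs the network can ask each person to rank only $(1+o(1))\sqrt n$ others, which is asymptotically the least possible even without incentive constraints.

We then turn to sparse networks, where the reports need not determine a complete ranking. Here everyone responds. Theorem~\ref{th:sparse} shows that, if $n$ is large and degrees are at most $n^{1/9}$, \emph{every} ranking rule based on comparisons with at least three observers can be implemented in dominant strategies. If such a network is connected, a strategy-proof mechanism can order all pairs of friends correctly if and only if every link lies in a triangle.

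These are asymptotic results and our constants are large. We also fall short of a characterization for all networks. In particular, we do not decide whether the true ranking can be recovered in networks where every report is indispensable, such as the windmill.

\subsection{Literature Review}

The model, the common-friend conditions and the argument for their necessity come from \citet{BO22}. For arbitrary networks, their condition for ex post implementation is that every link lie in a triangle. Our result for sparse networks has the same condition and stronger incentives. Its guarantee is weaker than their notion of efficiency, because it leaves out comparisons seen by only one or two people. Their own strategy-proof mechanism applies to bipartite networks and orders the two sides arbitrarily. \citet{BO21} obtain strategy-proofness by selecting all individuals whose score passes a threshold, so that no two individuals compete for a position.

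Mechanisms in which no one affects her own outcome are called impartial. They were studied by \citet{CMT08}, \citet{AFPT11} and \citet{HM13}, and are surveyed by \citet{OW22}. \citet{KKKKP18} give randomized impartial mechanisms that approximate a ranking. \citet{BDD25} study the selection of one individual when information is common and individuals care about friends and enemies. Some of their mechanisms use an individual who absorbs whatever is left over, as our silent individuals do.

The closest paper is \citet{CFK23}. When everyone ranks everyone, they show that an impartial mechanism can respect every unanimous ranking for $n\ge5$, and cannot for $2\le n\le4$. Their mechanism places three decisive individuals by solving a coloring problem, and lets the others fill the remaining ranks. We share that outline. In our setting, however, almost every report may be needed and no individual need know more than a small part of the ranking.

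Theorem~\ref{th:sparse} is in the spirit of implementation with non-exclusive information \citep{PS86}, where the concern is with deviations from an otherwise truthful profile. Our proofs use cover-free families of sets \citep{EFF85} in the way that \citet{L92} uses them for distributed coloring.

%=============================================================
\section{Model}

\subsection{Individuals and communities}

A community $N=\{1,\dots,n\}$, with $n\ge3$, is linked by an undirected network $g$ known to the planner. Linked individuals are \emph{friends}, and $N[i]$ consists of $i$ and her friends. The degree of the network is the largest number of friends of any individual. A \emph{ranking} is a bijection $\sigma:N\to\{1,\dots,n\}$, where higher ranks are better.

The community is divided into respondents and silent individuals, and the planner knows the division. A respondent $i$ reports a linear order $x_i$ on $N[i]$. A silent individual has only the empty report. When the true ranking is $\sigma$, the truthful profile $x(\sigma)$ consists of the restrictions of $\sigma$. The model of \citet{BO22} is the case in which everyone responds.

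An \emph{observer} of a pair $\{u,v\}$ is a respondent $k$ with $u,v\in N[k]$. A \emph{witness} is an observer other than $u$ and $v$, that is, a responding common friend.

\subsection{Planner and mechanism design}

A \emph{mechanism} $\rho$ assigns a ranking $\rho(x)$ to every profile $x$, consistent or not. All mechanisms in this paper are deterministic. A mechanism is \emph{strategy-proof} if
\[
\rho_i(x_i,x_{-i})\ge\rho_i(y_i,x_{-i})\qquad\text{for all } i,\ x_i,\ y_i,\ x_{-i}.
\]
Exchanging $x_i$ and $y_i$ shows that this holds exactly when $\rho_i$ does not depend on $x_i$. A mechanism is \emph{exact} if $\rho(x(\sigma))=\sigma$ for every $\sigma$.

Our necessary conditions come from one observation.

\begin{lemma}\label{le:collision}
Let $\rho$ be strategy-proof and let $a\ne b$. If the profiles $x$ and $x'$ agree outside $\{a,b\}$, then $\rho_a(x)\ne\rho_b(x')$.
\end{lemma}

%=============================================================
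\section{Completely informative rankings}

\subsection{A characterization}

A \emph{blind triangle} consists of two respondents $a,b$ and a silent individual $w$ such that $b$ is the only witness of $\{a,w\}$ and $a$ is the only witness of $\{b,w\}$. A community is \emph{decentralized} if, for any two respondents $a$ and $i$, there are at most $n/4$ pairs $\{a,u\}$ whose only witness is $i$. This holds whenever the degree is at most $n/4$.

\begin{theorem}\label{th:complete}
There is an absolute constant $C$ with the following property. In a decentralized community with at least $C\ln^2 n$ silent individuals, a strategy-proof and exact mechanism exists if and only if every pair has a witness and there is no blind triangle.
\end{theorem}

The mechanism works as follows. A respondent is a \emph{claimant} if the other reports contain no cycle of length two or three. She then receives the rank that those reports imply. At a truthful profile every respondent is a claimant. At an inconsistent profile there are at most three claimants, and the two conditions in the theorem ensure that their claims differ.

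Every other respondent goes to a fixed \emph{home} rank, unless some report of hers would let a claimant take it. In that case she moves to a spare rank, whatever she actually reports. The silent individuals fill the ranks that remain.

The main task is to keep two displaced individuals from taking the same spare rank. Each must be placed without using her own report, and that report helps determine who else is displaced. We use the transitivity of the reports to resolve this. Suppose that $i$ and $j$ can together move someone past a claimant who is not that person's friend. We show that one of the two can then be identified, up to six possibilities, without the report of the other. This is why so few spare ranks suffice.

The theorem fails without decentralization, for any positive number of silent individuals.

\begin{example}
The respondents form a windmill: a hub $i$ is linked to all the others, who are matched in linked pairs that include $\{a,a'\}$, $\{b,b'\}$ and $\{c,c'\}$. One silent individual $w$ is linked to $i,a,b$. All other silent individuals are linked to $i,c,c'$. Every pair has a witness. A blind triangle would have to contain the hub, but each link from the hub to a silent individual has two witnesses.

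Fix the following reports, written from lowest to highest:
\[
a:\ (a,i,w,a'),\qquad a':\ (a,i,a'),\qquad b:\ (b',w,i,b),\qquad b':\ (b',i,b).
\]
The other respondents, apart from the hub, follow a fixed order with $i$ at the bottom. For each $r\le3$, some ranking agrees with all reports other than those of $a$ and $i$, and puts $a$ at rank $r$: it places exactly $a,b',w$ below $i$. For each $r\ge4$, some ranking agrees with all reports other than those of $b$ and $i$, and puts $b$ at rank $r$: it places exactly $a,b'$ below $i$. If the hub reports such a ranking, a strategy-proof and exact mechanism gives rank $r$ to $a$ or $b$. The hub's rank cannot depend on her report, so no rank is left for her.
\end{example}

\subsection{Communities in which everyone responds}

A planner is free to disregard reports, so Theorem~\ref{th:complete} applies to the original model. Recall that there an ex post incentive-compatible and exact mechanism exists if and only if every pair has a common friend \citep{BO22}.

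\begin{corollary}\label{co:three}
Let $n$ be sufficiently large. If every pair has a common friend and at most $n/8$ pairs have fewer than three, then a strategy-proof and exact mechanism exists.
\end{corollary}

\begin{corollary}\label{co:random}
Let links form independently with any probability $p=p(n)$. The probability that every pair has a common friend but no strategy-proof and exact mechanism exists tends to zero as $n\to\infty$.
\end{corollary}

The next result measures the cost of dominant strategies to a planner who can create links, as when reviewers are assigned to proposals.

\begin{corollary}\label{co:design}
Let $n$ be sufficiently large.
\begin{enumerate}
\item[(a)] Suppose that $g$ has $e$ links and degree at most $n/10$, and that every pair has a common friend. One can add $O(e\ln^2 n/n)$ links so that a strategy-proof and exact mechanism exists.
\item[(b)] Some network of degree $(1+o(1))\sqrt n$ admits a strategy-proof and exact mechanism. No network of degree below $\sqrt{n-1}$ admits an exact mechanism.
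\end{enumerate}
\end{corollary}

%=============================================================
\section{Incomplete rankings}

We now assume that everyone responds, and consider networks too sparse to reveal the true ranking. Call a pair \emph{verified} if it has at least three observers. A pair of friends is verified exactly when they have a common friend. A \emph{verdict} specifies an order for each verified pair. Let $P(\sigma)$ be the verdict induced by $\sigma$.

\begin{theorem}\label{th:sparse}
Let $n$ be sufficiently large, let everyone respond, and let $g$ have degree at most $n^{1/9}$. For every function $f$ from verdicts to rankings, there is a strategy-proof mechanism $\rho$ such that $\rho(x(\sigma))=f(P(\sigma))$ for all $\sigma$.
\end{theorem}

The number three cannot be lowered. Suppose that an observed pair has no observer outside $\{a,b\}$. Two rankings that differ only on this pair give distinct profiles that agree outside $\{a,b\}$. By Lemma~\ref{le:collision}, no strategy-proof mechanism gives rank $1$ to $a$ at the first and to $b$ at the second.

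The new difficulty in Theorem~\ref{th:sparse} is that no report can be disregarded. We choose a small committee of individuals who are far apart, and let them fill the leftover ranks. If a committee member contradicts the others, the mechanism responds with a few exchanges of ranks. We arrange these so that, whenever the rest of the community is in disagreement, the leftover ranks depend on the reports of at most twelve members. Those twelve are placed first, and the other members fill in.

\begin{corollary}\label{co:friends}
Under the assumptions of Theorem~\ref{th:sparse}:
\begin{enumerate}
\item[(a)] If $g$ is connected, a strategy-proof mechanism that orders every pair of friends correctly at all truthful profiles exists if and only if every link lies in a triangle.
\item[(b)] Some strategy-proof mechanism orders every verified pair correctly at all truthful profiles. If every observed pair is verified, it is ex post efficient in the sense of \citet{BO22}: it respects every comparison implied by truthful reports.
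\end{enumerate}
\end{corollary}

%=============================================================
\section{Robustness and extensions}

\subsection{Known comparisons between friends}

The next result shows that the obstacle to dominant strategies lies in disputes about pairs of friends. It needs no silent individuals and no restriction on size or degree, and so it covers the windmill.

\begin{proposition}\label{pr:known}
Suppose that everyone responds, that any two non-friends have a common friend, and that the planner knows the true order of every pair of friends. Then there is an exact mechanism in which no individual can change the set of individuals ranked below her.
\end{proposition}

\subsection{Errors in observation}

The mechanisms of Theorems~\ref{th:complete} and~\ref{th:sparse} keep their incentives when individuals make mistakes, but a single mistake can destroy their accuracy. With more observers both can be kept. The idea of testing the distance to an unstable input is borrowed from \citet{DL09}.

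\begin{proposition}\label{pr:stable}
For any network and any mechanism $f$, some strategy-proof mechanism agrees with $f$ at every profile where no change of at most five reports alters $f$.
\end{proposition}

For example, let $f$ sort individuals by their number of majority victories. Suppose that reports are independent, that each observer orders each pair correctly with probability at least $1/2+\varepsilon$, and that each pair has at least $8\varepsilon^{-2}\ln n$ observers. By Hoeffding's inequality, with probability at least $1-n^{-2}$ every pair is decided correctly by a margin above ten. The strategy-proof mechanism then returns the true ranking.

%=============================================================
\section{Conclusion}

The impossibility of dominant-strategy implementation in a triangle is a poor guide to large communities. In a decentralized community with $C\ln^2 n$ silent members and no blind triangle, one responding common friend per pair is enough to recover the true ranking. In a large network of degree at most $n^{1/9}$, one common friend per link is enough to order all friends.

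The main question left open is whether one common friend per pair suffices in every large community in which everyone responds. It would also be useful to remove the degree bound from Theorem~\ref{th:sparse}, and to find mechanisms that work at the size of a village.

%=============================================================
%=============================================================
\appendix
\section{Proofs}

Throughout, ``first'' refers to an arbitrary order fixed in advance, unless another order is specified.

\bigskip
\noindent{\bf Proof of Lemma \ref{le:collision}}

Let $y$ be obtained from $x$ by replacing $x_a$ with $x'_a$. Then $y$ agrees with $x$ outside $a$ and with $x'$ outside $b$. Hence $\rho_a(x)=\rho_a(y)\ne\rho_b(y)=\rho_b(x')$. \qed

\bigskip
\noindent{\bf A construction used in both theorems}

Fix a set $R\subseteq N$ and let $x$ range over the report profiles of its members. The \emph{line} of $i$ through $x$ is the set of profiles that agree with $x$ outside $i$. Suppose that we are given the following.
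\begin{itemize}
\item At each profile, certain nonempty subsets of $R$ with at most three members are \emph{conflicts}. Whether $K$ is a conflict depends only on the reports of its members. An individual of $R$ is a \emph{claimant} if she belongs to every conflict. This status does not depend on her own report.
\item Each claimant has a \emph{claim}, which is a rank that does not depend on her own report. Different claimants at the same profile have different claims.
\item Each $i\in R$ has a \emph{home} rank $h(i)$, and homes are distinct.
\end{itemize}
For a non-claimant $i$, let $K_i$ be the first conflict that does not contain her. This set is constant along her line and contains everyone who is a claimant somewhere on that line. Call $i$ \emph{displaced} if $h(i)$ is claimed at some profile on her line. Let $x^i$ be the first such profile, and call the individual who claims $h(i)$ there the \emph{challenger} of $i$. None of these objects depends on $x_i$.

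Put $m=\lceil 13\cdot2^{13}\ln(n+1)\rceil$.

\begin{lemma}\label{le:park}
Suppose that each displaced $i$ is given a color in $\{1,\dots,c\}$ and a set $\Lambda_i$ of at most six individuals, neither depending on $x_i$. Suppose also that there are $cm$ disjoint sets of ranks, called spare sets, that contain no home. Assume:
\begin{enumerate}
\item[(i)] if $i\ne j$ are displaced at the same profile and have the same challenger, then their colors differ, or $j\in\Lambda_i$, or $i\in\Lambda_j$;
\item[(ii)] for every line of a non-claimant, each spare set contains a rank that is claimed nowhere on that line.
\end{enumerate}
Then the members of $R$ can be given distinct ranks at every profile, so that claimants receive their claims and no one's rank depends on her own report.
\end{lemma}

\begin{proof}
We first choose subsets $A_u,A'_u$ of $\{1,\dots,m\}$, for $u\in N$, such that
\begin{equation}\label{eq:cover}
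(A_i\cap A'_a)\setminus\Big(\bigcup_{j\in J}A_j\cup\bigcup_{b\in J'}A'_b\Big)\ne\emptyset
\end{equation}
whenever $i\notin J$, $a\notin J'$, $|J|\le9$ and $|J'|\le2$. For independent uniformly random subsets, each requirement fails with probability at most $(1-2^{-13})^m<(n+1)^{-13}$. There are at most $(n+1)^{13}$ requirements, so a suitable choice exists.

For a displaced $i$ with challenger $a$, let $t_i$ be the least element of the set in \eqref{eq:cover} with $J=(K_i\cup\Lambda_i)\setminus\{i\}$ and $J'=K_i\setminus\{a\}$. Her \emph{label} is her color together with $t_i$.

Let $i\ne j$ be displaced at the same profile, with challengers $a$ and $b$. We check that their labels differ. If $j\in K_i\cup\Lambda_i$, then $t_i\notin A_j$ while $t_j\in A_j$. The case $i\in K_j\cup\Lambda_j$ is symmetric. In the remaining case $K_i$ is a conflict along the whole line of $j$, so $b\in K_i$. If $b\ne a$, then $t_i\notin A'_b$ while $t_j\in A'_b$. If $b=a$, the colors differ by (i).

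Associate one spare set with each label. Give each claimant her claim. Give each displaced individual the first rank in the spare set of her label that is claimed nowhere on her line. Give everyone else her home. No rank depends on its recipient's report. Claims are distinct, and a non-claimant never receives a claimed rank. Two non-claimants receive different ranks because homes are distinct and labels differ.
\end{proof}

\bigskip
\noindent{\bf Proof of Theorem \ref{th:complete}}

\noindent\emph{Sufficiency.} Let $R$ be the set of respondents and let $s=n-|R|$. A conflict is a set of at most three respondents whose reports together contain a cycle of length two or three.

If $a$ is a claimant, each pair $\{a,u\}$ has an observer other than $a$, and all such observers agree. Let $D_a$ be the set of individuals whom they place below $a$. The claim of $a$ is $1+|D_a|$.

\begin{claim}
Different claimants at the same profile have different claims.
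\end{claim}

\begin{proof}
Let $a$ and $b$ be claimants, and suppose that a witness $k$ of $\{a,b\}$ places $a$ below $b$. Then $a\in D_b\setminus D_a$ and $b\notin D_a$. If $|D_a|=|D_b|$, there is some $w\in D_a\setminus D_b$, and $w\ne a,b$.

Some respondent $k'\notin\{a,b\}$ observes $\{a,w\}$ or $\{b,w\}$. Otherwise $b$ would be the only witness of the first pair and $a$ the only witness of the second. Then $w$, a friend of both, would have to be silent, and we would have a blind triangle.

Suppose that $k'$ observes $\{a,w\}$. Then $k'$ places $w$ below $a$, $k$ places $a$ below $b$, and any witness of $\{b,w\}$ places $b$ below $w$. These respondents form a conflict without $b$, a contradiction. If $k'$ observes $\{b,w\}$, then $k'$, $k$ and a witness of $\{a,w\}$ form a conflict without $a$.
\end{proof}

Let $c=\lfloor2\sqrt s+5\rfloor$ and $D=\lfloor n/16\rfloor$. For $C$ large enough, $s\ge C\ln^2 n$ implies $16cm\le s$ and $n\ge80$. In particular $cm\le D$. The spare sets are
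\[
\{\ell,\ \ell+D,\ \dots,\ \ell+15D\},\qquad \ell=1,\dots,cm.
\]
At least $n-s$ ranks remain, and we choose the homes among them.

We verify condition (ii) of Lemma~\ref{le:park}. Along the line of a non-claimant $i$, the set $D_a$ of a claimant $a$ can change only through pairs whose sole witness is $i$. By decentralization, the claims of $a$ on this line differ by at most $n/4<5D$. So $a$ claims at most five ranks of any spare set. The members of $K_i$ together claim at most fifteen of its sixteen ranks.

Condition (i) rests on the following fact about linear orders.

\begin{claim}\label{cl:identify}
Let $Y$ be a finite set, let $a\in Y$, and let $(X_k)_{k\in I}$ be subsets of $Y$ such that $W(u,v)=\{k:u,v\in X_k\}$ is nonempty for all $u\ne v$. To every linear order $<$ on $Y$ and every $i\in I$ one can associate a set $\Lambda(<,i)$ of at most six indices, with the following property. Suppose that $i\ne j$, that $<$ and $<'$ disagree only on pairs with $W(u,v)\subseteq\{i,j\}$, and that they disagree on some pair containing $a$. Then $j\in\Lambda(<,i)$ or $i\in\Lambda(<',j)$.
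\end{claim}

\begin{proof}
We define at most three indices from the elements above $a$. The other three are defined in the same way from the reversed order.

Call $v>a$ a \emph{marker} for $k\ne i$ if $k\in W(a,v)\subseteq\{i,k\}$ and every $y$ with $a<y<v$ satisfies
\[
W(a,y)\subseteq\{i,k\}\quad\text{or}\quad W(y,v)\subseteq\{i,k\}.
\]
An element is a marker for at most one index. Order the indices that have markers by their lowest markers, and include the first two, or all of them if there are fewer.

Next list, in increasing order, the elements above $a$ that lie outside $X_i$. For each initial segment of this list, consider the set of $k$ such that $X_k$ contains the segment. These sets are nested, so at most one index forms such a set by itself. Include this index if it exists.

Now let the two orders disagree on $\{a,v\}$. Exchanging $(<,i)$ with $(<',j)$ if necessary, assume $j\in W(a,v)$. Reversing both orders if necessary, assume $a<v$ and $v<'a$. If $a<y<v$, the orders disagree on $\{a,y\}$ or on $\{y,v\}$. Hence $v$ is a marker for $j$ with respect to $(<,i)$.

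Suppose that $j\notin\Lambda(<,i)$. The first two indices $k_1,k_2$ then differ from $i$ and $j$, and their lowest markers satisfy $a<v_1<v_2<v$. Both $X_j$ and $X_{k_2}$ contain $a$, and $W(a,v_t)\subseteq\{i,k_t\}$ for $t=1,2$. Therefore
\[
v_1,v_2\notin X_j\quad\text{and}\quad v_1\notin X_{k_2}.
\]
Since $k_1\in W(a,v_1)$, the marker condition for $v_2$ at $y=v_1$ gives $W(v_1,v_2)\subseteq\{i,k_2\}$. It follows that $W(v_1,v_2)=\{i\}$. Also $k_t\in W(a,v_t)$, so the orders agree on $\{a,v_t\}$. Thus $v_1$ and $v_2$ both appear in the list for $(<',j)$.

Let $y$ be any other element of that list with $y<'v_t$ for some $t$. Then $y\notin X_j$, so $y\ne v$. If $y<a$, the orders disagree on $\{a,y\}$. If $a<y<v$, they disagree on $\{y,v\}$. If $v<y$, they disagree on $\{y,v_t\}$. In each case $y\in X_i\cup X_j$, and so $y\in X_i$.

The initial segment ending with the later of $v_1,v_2$ therefore lies in $X_i$. It lies in no other $X_k$, because $W(v_1,v_2)=\{i\}$. Hence $i\in\Lambda(<',j)$.
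\end{proof}

Fix a respondent $a$. We define sets and colors for the individuals whose challenger is $a$.

Let $Y$ consist of $a$ and her non-friends, and let $X_k=N[k]\cap Y$ for $k\in R\setminus\{a\}$. Every pair in $Y$ has a witness, who cannot be $a$, so Claim~\ref{cl:identify} applies. If $a$ challenges $i$, the reports of $R\setminus\{a\}$ at $x^i$ contain no cycle of length two or three. They therefore induce a linear order $<_i$ on $Y$. Put $\Lambda_i=\Lambda(<_i,i)$.

For $k\in R\setminus\{a\}$, let $w_k$ count the silent friends $u$ of $a$ for which $k$ is the first witness of $\{a,u\}$. Then $\sum_kw_k\le s$. Consider the intervals
\[
I_k=[\,h(k)-w_k-1,\ h(k)+w_k+1\,].
\]
Their centers are distinct integers. If $q$ of them share a point, their radii sum to at least $(q^2-1)/4$. Thus $(q^2-1)/4\le s+q$, which gives $q\le c$. Coloring the intervals greedily by left endpoint, we can use $c$ colors so that intersecting intervals have different colors. Give $i$ the color of $I_i$.

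Now let $i\ne j$ be displaced at the same profile, both with challenger $a$. The profiles $x^i$ and $x^j$ agree outside $\{i,j\}$, so $<_i$ and $<_j$ disagree only on pairs with $W(u,v)\subseteq\{i,j\}$. If they disagree on a pair containing $a$, Claim~\ref{cl:identify} gives $j\in\Lambda_i$ or $i\in\Lambda_j$.

Otherwise the sets $D_a$ at $x^i$ and $x^j$ differ only in friends $u$ of $a$ for which all observers of $\{a,u\}$ lie in $\{a,i,j\}$. If such a friend responds, she is an observer, so she is $i$ or $j$. If she is silent, she is counted by $w_i$ or $w_j$. The two claims of $a$ are $h(i)$ and $h(j)$, so
\[
|h(i)-h(j)|\le w_i+w_j+2.
\]
Then $I_i$ meets $I_j$ and the colors differ. This proves condition (i).

Rank the respondents by Lemma~\ref{le:park}. If there is no conflict, the reports determine a ranking of $N$ and every respondent claims her rank in it. Give the silent individuals their ranks in it as well. If there is a conflict, give them the unused ranks in order of index. The resulting mechanism is strategy-proof and exact.

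\medskip
\noindent\emph{Necessity.} If $\{a,b\}$ has no witness, let $a$ and $b$ be consecutive in $\sigma$, and let $\sigma'$ exchange them. If $a,b,w$ form a blind triangle, let $w,a,b$ be consecutive in $\sigma$ in this order, and let $\sigma'$ rearrange them as $a,b,w$. In both cases $x(\sigma)$ and $x(\sigma')$ agree outside $\{a,b\}$, and $\sigma(a)=\sigma'(b)$. By Lemma~\ref{le:collision}, no strategy-proof mechanism is exact. \qed

\bigskip
\noindent{\bf Proof of Corollary \ref{co:three}}

Call a pair exceptional if it has fewer than three common friends. These pairs and their common friends involve at most $n/2$ individuals. Choose the silent set uniformly among the sets of $s=\lceil C\ln^2n\rceil$ other individuals. Any $t$ given individuals are all silent with probability at most $(2s/n)^t$.

For each non-exceptional pair fix three common friends, who together with the pair make five individuals. The probability that some pair has three silent individuals among its five is $O(s^3/n)$. The expected number of pairs with two silent individuals among their three fixed friends is at most $6s^2$. So for large $n$ we can choose the silent set with no pair of the first kind and at most $n/8$ of the second.

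Every pair then has a witness. At most $n/4$ pairs have only one, and none of those contains a silent individual. The community is decentralized and has no blind triangle, so Theorem~\ref{th:complete} applies. \qed

\bigskip
\noindent{\bf Proof of Corollary \ref{co:random}}

The sharp threshold for diameter at most two is $np^2=2\ln n$ \citep{B81}. So if $np^2\le\frac32\ln n$, then with probability tending to one some pair has no common friend. If $np^2\ge\frac32\ln n$, the number of common friends of a pair is binomial with parameters $n-2$ and $p^2$, and is below three with probability $O(n^{-3/2}\ln^2n)$. By Markov's inequality, the probability of more than $n/8$ such pairs tends to zero. Apply Corollary~\ref{co:three}. \qed

\bigskip
\noindent{\bf Proof of Corollary \ref{co:design}}

Note that there is no blind triangle if every link at a silent individual has two witnesses.

(a) Silence the $s=\lceil C\ln^2n\rceil$ individuals with the fewest friends. Give each silent $o$ three responding deputies, with all $3s$ deputies distinct. Link the deputies of $o$ to one another, to $o$, and to the original friends of $o$. This adds at most $3s(2e/n+3)=O(se/n)$ links, since $e\ge n$. The new degree is at most $n/5+3s+3\le n/4$.

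A pair that had $o$ as a common friend is now witnessed by a deputy of $o$. An original link at $o$ is witnessed by at least two of her deputies. A new link from a deputy to a silent individual is witnessed by the two fellow deputies. Theorem~\ref{th:complete} applies.

(b) Let $q$ be the largest odd prime with $q^2+q+1\le n-C\ln^2n$. Then $q=(1-o(1))\sqrt n$, and $s=n-q^2-q-1=o(n)$. Following \citet{ERS66}, take as respondents the points of the projective plane over $\mathbb F_q$, and link distinct orthogonal points. Any two points are both orthogonal to some point. That point is a common friend unless it is one of the two, in which case it is self-orthogonal and linked to the other. For each self-orthogonal point, add a path through its $q$ friends. Every pair now has a common friend. A point is orthogonal to at most two self-orthogonal points, so the degree is at most $q+5$.

Choose $s$ distinct respondents at random. For each chosen $v$, add a silent individual $v'$ linked to $v$ and to the responding friends of $v$. By Hoeffding's inequality, for some choice every respondent gains $o(\sqrt n)$ friends. The pair $\{v,v'\}$ is witnessed by all responding friends of $v$. Every other new pair inherits a witness from the corresponding pair of respondents. A link $\{u,v'\}$ with $u\ne v$ has $v$ as a second witness. Theorem~\ref{th:complete} applies.

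Finally, exactness requires every pair to have an observer, since the pair may be consecutive in the true ranking. A network of degree $\Delta$ then has diameter at most two, so $n\le\Delta^2+1$. \qed

\bigskip
\noindent{\bf Proof of Theorem \ref{th:sparse}}

For each verified pair fix a \emph{panel} of three observers. Two individuals are \emph{colleagues} if they share a panel. Colleagues are within distance two in $g$, so each individual has at most $d=\lfloor n^{2/9}\rfloor$ of them. Let $B_o$ be the set of colleagues of $o$.

Put $c=2d+1$ and $s=3cm+14=O(d\ln n)$. Choose a committee $S$ of $s$ individuals such that the sets $B_o\cup\{o\}$, for $o\in S$, are disjoint. This can be done greedily, because each choice excludes at most $d^2+1$ individuals. Let
\[
R=N\setminus S,\qquad B=S\cup\bigcup_{o\in S}B_o.
\]
Each panel contains at most one member of $S$. We write a profile as $(x,z)$, where $x$ lists the reports of $R$ and $z$ those of $S$.

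Divide the ranks into $cm$ spare sets of size three, fourteen \emph{reserve} ranks, and $n-s$ homes for $R$. Among the homes choose disjoint \emph{lists} $Q_a$, for $a\in B\setminus S$, each of size $2|B|+1$. The lists fit, since their total size is $O(d^4\ln^2n)=o(n)$.

\medskip
\noindent\emph{Step 1: an auxiliary ranking.} Fix a verdict $P$ and committee reports $z$. For $o\in S$, let $P^o$ follow $z_o$ on the pairs whose panel contains $o$, and follow $P$ elsewhere. Say that $o$ \emph{dissents} from $P$ if $P^o\ne P$.

For each dissenting $o$ and each $a\in B_o$, take the first rank in $Q_a$ that neither $f(P)$ nor $f(P^o)$ gives to a member of $B$. Exchange $a$ with the holder of that rank in $f(P)$. These holders are distinct and lie outside $B$, so the exchanges are disjoint. Call the resulting ranking $F(P,z)$. It agrees with $f(P)$ on $S$, and equals $f(P)$ if nobody dissents.

\begin{claim}\label{cl:local}
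For fixed $P$ and $u$, the rank $F_u(P,z)$ depends on at most one coordinate of $z$, which is $z_o$ if $u\in B_o$. As $z$ varies, it takes at most one value outside the lists.
\end{claim}

\begin{proof}
If $u\in B_o$, the rank depends only on $z_o$, and is either $f_u(P)$ or an element of $Q_u$. If $u\notin B$ and $f_u(P)\in Q_a$ with $a\in B_o$, the rank depends only on $z_o$, and is either this list rank or $f_a(P)$. In all other cases it is $f_u(P)$.
\end{proof}

\begin{claim}\label{cl:proper}
Let $a\ne b$ be in $R$. Suppose that $P$ and $P'$ differ only on pairs whose panel consists of $a$, $b$ and a member of $S$. Then $F_a(P,z)\ne F_b(P',z)$.
\end{claim}

\begin{proof}
This is clear if $P=P'$. Otherwise $a,b\in B_o$ for a unique $o$, who is the third member of all those panels. Then $P^o=(P')^o$, so $o$ dissents from at least one of the verdicts, say $P$. Thus $F_a(P,z)\in Q_a$. If $o$ also dissents from $P'$, then $F_b(P',z)\in Q_b$, which is disjoint from $Q_a$. If not, then $P'=P^o$ and $F_b(P',z)=f_b(P^o)$, a rank that was avoided in placing $a$.
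\end{proof}

\noindent\emph{Step 2: ranking $R$.} Fix $z$. A conflict is a set of two members of $R$ who sit on the panel of some pair and disagree about that pair. Conflicts do not depend on $z$. If $a$ is a claimant, each panel has a member in $R\setminus\{a\}$, and those members agree. They define a verdict $P_a(x)$. The claim of $a$ is $F_a(P_a(x),z)$.

The verdicts of two claimants $a,b$ agree on every pair whose panel meets $R\setminus\{a,b\}$. By Claim~\ref{cl:proper}, their claims differ.

Along the line of a non-claimant $i$, the verdict of a claimant $a$ can change only on pairs with a panel $\{a,i,o\}$, where $o\in S$. If $a\notin B$, the verdict is therefore constant. If $a\in B_o$, her claim lies outside the lists only when $o$ does not dissent, and this determines the verdict. Either way, $a$ claims at most one rank outside the lists on this line. Since $|K_i|=2$ and spare sets have three ranks, condition (ii) of Lemma~\ref{le:park} holds.

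For condition (i), take all $\Lambda_i$ empty. For a given challenger $a$, give her colleagues distinct colors. Use $d+1$ further colors for everyone else, so that any two colleagues have different colors. Suppose that $a$ challenges both $i$ and $j$ at the same profile. Since $h(i)\ne h(j)$, the verdicts $P_a(x^i)$ and $P_a(x^j)$ differ on some pair. Its panel has no member in $R\setminus\{a,i,j\}$, so it contains at least two of $a,i,j$. Hence $i$ and $j$ have different colors.

Rank $R$ as in the proof of Lemma~\ref{le:park}, using the same fixed choices for every $z$. The rank of a non-claimant then depends on $z$ only through the claims made on her line.

\medskip
\noindent\emph{Step 3: ranking $S$.} Fix $x$. If there is no conflict, all members of $R$ are claimants with the same verdict $P$. Give each $o\in S$ the rank $f_o(P)$, which does not depend on $z$. The outcome is the ranking $F(P,z)$. At the truthful profile for $\sigma$ nobody dissents, so the outcome is $f(P(\sigma))$.

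Suppose instead that there is a conflict $K$. We show that the ranks of $R$ depend on at most twelve coordinates of $z$. They depend on $z$ only through claims made at $x$, or on the line through $x$ of some non-claimant $i$. The individual $a$ making such a claim lies in $K$, unless $i\in K$, in which case she lies in $K_i$. So there are at most six possibilities for $a$.

If $a\in B_o$, her claims depend on $z$ only through $z_o$. If $a\notin B$, her verdict is constant on each line. When she is a claimant at $x$, it is $P_a(x)$ on all of them. When she is not, she can be a claimant only on the lines of the two members of $K_a$. By Claim~\ref{cl:local}, her claims therefore depend on at most two coordinates of $z$. This gives a set $S_x\subseteq S$ of at most twelve individuals, determined by $x$, whose reports fix the ranks of $R$.

In $R$, only the claimants at $x$ can hold reserve ranks, and there are at most two of them. By Claim~\ref{cl:local}, at least twelve reserve ranks are unused for every $z$. Assign distinct such ranks to the members of $S_x$, as a function of $x$ alone. Give the remaining unused ranks to $S\setminus S_x$ in order of index. These depend only on $x$ and the reports of $S_x$. No individual's rank depends on her own report. \qed

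\bigskip
\noindent{\bf Proof of Corollary \ref{co:friends}}

Apply Theorem~\ref{th:sparse} to a function $f$ that extends each acyclic verdict to a ranking. This gives (b) and the sufficiency in (a).

For necessity we follow \citet{BO22}. Let $\{a,b\}$ be a link in no triangle. Let $\sigma$ put $a$ lowest, then $b$, then everyone else by increasing distance from $\{a,b\}$. Let $\sigma'$ exchange $a$ and $b$. Under $\sigma$ everyone but $a$ has a lower friend, and under $\sigma'$ everyone but $b$ does. A mechanism that orders friends correctly gives rank $1$ to $a$ at $x(\sigma)$ and to $b$ at $x(\sigma')$. These profiles agree outside $\{a,b\}$, so by Lemma~\ref{le:collision} the mechanism is not strategy-proof. \qed

\bigskip
\noindent{\bf Proof of Proposition \ref{pr:known}}

Renumber the individuals so that the lower of any two friends has the smaller number. We build a tournament in which $u\to v$ means that $u$ is below $v$. If the known comparisons imply the order of a pair by transitivity, use that order. Otherwise follow the report of a fixed common friend. An arc controlled by $k$ then joins two lower friends of $k$ or two higher friends of $k$.

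For numbers $u<v$, call $(u,v)$ a \emph{step} if $u\to v$, or if $u\to p\to v$ for some $p<u$. Write $u\Rightarrow v$ if a sequence of steps leads from $u$ to $v$. For $u<v$, rank $u$ below $v$ if and only if $u\Rightarrow v$.

We check that this is a ranking, by the closure argument familiar from the lattice of permutations \citep{GR63}. The relation $\Rightarrow$ is transitive. It remains to show that $u<v<w$ and $u\Rightarrow w$ imply $u\Rightarrow v$ or $v\Rightarrow w$. It is enough to treat a single step $(u,w)$. Let $p\to w$ be its last arc, so that $p\le u$. If $p\to v$, then $(u,v)$ is a step. If $v\to p$, then $(v,w)$ is a step. With truthful reports the tournament is the true order, and the mechanism returns it.

Now suppose that $u\Rightarrow v$, and consider the walk formed by the steps. All its vertices have numbers at most $v$, so any arc on it controlled by $v$ joins two lower friends of $v$. If there is such an arc, stop the walk at its earliest lower friend of $v$ and go directly to $v$. The result is a sequence of steps using no arc controlled by $v$.

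Similarly, every arc of the original walk has an endpoint numbered at least $u$, so any arc controlled by $u$ joins two higher friends of $u$. If there is such an arc, go from $u$ directly to the last higher friend of $u$ on the walk, and continue from there. If that friend is the middle vertex $p$ of a step $(y,y')$, then $u<p<y'$, so $(u,p)$ and $(p,y')$ are steps. The result is a sequence of steps using no arc controlled by $u$.

Thus $u\Rightarrow v$ survives any change in the report of $u$, and any change in the report of $v$. Since changes can be reversed, neither individual affects their relative order. \qed

\bigskip
\noindent{\bf Proof of Proposition \ref{pr:stable}}

Every permutation is a product of two involutions. Fix one such factorization for each ranking, and write $f(x)=\tau_1\circ\tau_2$. Let $\delta(x)$ be the least number of reports that must change to alter $f(x)$, or infinity if $f$ is constant. Let $\delta_{ab}(x)$ be the minimum of $\delta$ over the profiles that agree with $x$ outside $\{a,b\}$. Then $\delta-2\le\delta_{ab}\le\delta$, and $\delta_{ab}$ does not depend on $x_a$ or $x_b$.

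Form $\tau_1'$ by keeping the transpositions $(a\,b)$ of $\tau_1$ with $\delta_{ab}\ge2$. Form $\tau_2'$ by keeping those of $\tau_2$ with $\delta_{ab}\ge4$. Set $\rho(x)=\tau_1'\circ\tau_2'$. If $\delta(x)\ge6$, then $\rho(x)=f(x)$.

Consider a line of $a$. If $f$ is not constant on it, then $\delta=1$ throughout and $\rho$ is the identity. Otherwise $\tau_1$, $\tau_2$, $\tau_1'(a)$ and $\tau_2'(a)$ are constant on it. If $\tau_2'(a)=a$, the rank of $a$ is $\tau_1'(a)$. If not, then $\delta\ge4$ throughout, so $\tau_1'=\tau_1$ and the rank of $a$ is $\tau_1(\tau_2(a))$. In each case her rank is constant on the line. \qed

\end{document}
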